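# Personalised Differential Privacy: What Is a Budget Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalised differential privacy (PDP) gives every individual a privacy budget of their own. Ebadi, Sands and Schneider showed how to enforce it and left its utility theory open.

This paper compares populations of budgets on all statistical tasks at once. The setting is pure PDP with unrestricted computation, and data drawn i.i.d., independently of the budgets. We prove that one Poisson-sized population can replace another, in every task and alongside any further population, if and only if its curve

$$\tau\mapsto \mathbb E\sum_i\min(e^{\varepsilon_i}-1,\tau)$$

is nowhere lower. A record-by-record lottery performs the replacement. Without the further population, the condition remains necessary up to a constant factor and an additive $O(1+\tau)$.

We also determine two worst-case costs in sample size, for budgets at most 1 and a fixed tolerance in payoff. Reducing $n$ personal budgets to one common level by sampling costs a factor $\Theta(\sqrt n)$. Reaching a given payoff when the budgets are secret and unknown, rather than public, costs a factor $\Theta(\sqrt{\log\log(1/\varepsilon_{\min})})$, where $\varepsilon_{\min}$ is the smallest budget allowed.

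**Keywords** differential privacy, personalised budgets, utility, comparison of experiments

## 1. Introduction

Differential privacy limits the influence of any one record on the outcome of an analysis. In its personalised form the limit varies between records. The ProPer system of Ebadi, Sands and Schneider [8] enforces such limits on a live database by keeping an account for each individual.

**The Question of Utility** The authors of [8] name utility as the main gap in their theory. They are unsure whether personal budgets have value beyond bookkeeping, and they stress that the budgets are themselves sensitive. Later work has studied utility for particular problems, notably mean estimation [5–7]. A general-purpose system, however, recruits its participants before it knows what will be asked.

Suppose that a curator can recruit either 1000 people a day with budget $\ln2$, or 200 a day with budget $\ln9$. The first group is five times as large and has the greater total budget. Is it the better choice?

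Not always. We show that, given enough days, there is a task which the second group solves with probability 0.99, and which no private algorithm solves with probability above 0.01 using the first. At 1600 people a day, the first group is at least as good for every task. No smaller rate has this property.

**Comparing Populations** The explanation is that a budget $\varepsilon$ carries *weight* $e^\varepsilon-1$. Small weights can be pooled by holding a lottery, but a large weight cannot make one person count as several. Our main theorem says that these two facts determine exactly which populations can replace which (Theorem 5.1). If a replacement is possible in every context, even by designing a new algorithm for each task, then one lottery achieves it for all tasks, with the existing algorithms unchanged. Theorems 5.2 and 5.3 give quantitative converses that need no context. In particular, the usual formula for amplification by subsampling is the exact worst-case exchange rate between privacy and sample size.

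**Two Applications** For budgets at most 1, we then address the other two concerns of [8]. Personalisation has value of its own: it can save a factor of order $\sqrt n$ in sample size over sampling to the best common budget, and no more (Theorem 6.1). Secrecy of the budgets is very cheap, but its cost is not bounded by a constant (Theorem 6.2).

We give the model in §2, lotteries in §3, and a family of test tasks in §4. The comparison theorems are in §5 and the applications in §6. Related work (§7) and open questions (§8) follow.

## 2. Budgets, Populations and Tasks

A *record* is a pair $(x,\varepsilon)$ of a *payload* $x$ and a *budget* $\varepsilon>0$. A data set is a finite multiset of records.

**Definition 2.1 (PDP).** *A mechanism $M$ is* private *if, for all data sets $D$, records $(x,\varepsilon)$ and outputs $y$,*

$$e^{-\varepsilon}\Pr[M(D)=y]\le\Pr[M(D\uplus\{(x,\varepsilon)\})=y]\le e^{\varepsilon}\Pr[M(D)=y].$$

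This is Definition 3.1 of [8] with $\mathscr E(x,\varepsilon)=\varepsilon$. We use two standard consequences. Deleting records of total budget $R$ changes probabilities by a factor of at most $e^R$. Each budget may also be split between mechanisms run in sequence.

Privacy must hold on every data set. The following sampling model is used only to measure utility.

**Definition 2.2 (Population).** *A* population *is a finite, finitely supported measure $\mu$ on $(0,\infty)$. Given a payload distribution $P$, the data set $D(\mu,P)$ contains $\mathrm{Poisson}(\mu(\varepsilon))$ records of budget $\varepsilon$, independently for each $\varepsilon$. Their payloads are independent draws from $P$.*

Poisson counts describe independent arrivals at a live database. Fixed lists of budgets are treated in §6.2. We write

$$w(\varepsilon)=e^\varepsilon-1,\qquad |\mu|=\sum_\varepsilon\mu(\varepsilon),\qquad W_\mu=\sum_\varepsilon\mu(\varepsilon)w(\varepsilon)$$

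for weight, size and total weight. A population with just one budget is *uniform*. If $R$ is the total budget in $D(\mu,P)$, the Poisson generating function gives

$$\mathbb E\,e^R=e^{W_\mu}.\tag{1}$$

**Definition 2.3 (Task).** *A* task *$T$ consists of finite sets of payloads, outputs and parameters $\theta$, a payload distribution $P_\theta$ for each $\theta$, and a function $u(\theta,y)\in[0,1]$. The* payoff *of $M$ on $\mu$ is*

$$\min_\theta\mathbb E\,u\big(\theta,M(D(\mu,P_\theta))\big).$$

*The* value *$V_T(\mu)$ is the supremum of the payoffs of private mechanisms.*

The mechanism in this supremum may depend arbitrarily on $T$ and $\mu$.

## 3. Lotteries and Curves

We begin with the only transformation that the main theorem needs.

**Definition 3.1 (Lottery).** *A* lottery *$L$ assigns to each budget $\varepsilon$ a finitely supported random budget $\varepsilon'\ge0$ with $\mathbb E\,w(\varepsilon')\le w(\varepsilon)$. It acts on a data set by redrawing each budget independently and in secret. Records that draw 0 are dropped.*

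Each resulting record derives from one individual, so provenance remains affine in the sense of [8].

**Lemma 3.2.** *If $M$ is private and $L$ is a lottery, then $M\circ L$ is private.*

*Proof.* Add a record of budget $\varepsilon$, and condition on the draws of all other records. Each output probability is multiplied by a factor between $\mathbb E e^{-\varepsilon'}$ and $\mathbb Ee^{\varepsilon'}$. The latter is at most $e^\varepsilon$. By Jensen's inequality the former is at least $1/\mathbb Ee^{\varepsilon'}\ge e^{-\varepsilon}$. Now average over the other draws. □

We say that $L$ *turns $\mu$ into $\nu$* if $\nu(\sigma)=\sum_\varepsilon\mu(\varepsilon)\Pr[\varepsilon'=\sigma\mid\varepsilon]$ for every $\sigma>0$. By Poisson splitting, $L(D(\mu,P))$ then has exactly the distribution of $D(\nu,P)$, for every $P$.

**Definition 3.3 (Curve).** *The* curve *of $\mu$ is*

$$\Phi_\mu(\tau)=\sum_\varepsilon\mu(\varepsilon)\min(w(\varepsilon),\tau),\qquad \tau\ge0.$$

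The curve is concave and nondecreasing. It starts with slope $|\mu|$ and levels off at $W_\mu$.

**Proposition 3.4.** *Some lottery turns $\mu$ into $\nu$ if and only if $\Phi_\mu\ge\Phi_\nu$ pointwise. In that case $V_T(\mu)\ge V_T(\nu)$ for every task $T$.*

*Proof.* Every lottery satisfies $\mathbb E\min(w(\varepsilon'),\tau)\le\min(w(\varepsilon),\tau)$, so the condition is necessary.

For sufficiency we use Strassen's theorem [18; 15, Theorem 4.A.5]. If finitely supported nonnegative random variables satisfy $\mathbb E\min(U',\tau)\le\mathbb E\min(U,\tau)$ for all $\tau\ge0$, then they have a coupling with $\mathbb E[U'\mid U]\le U$.

The initial slopes give $|\mu|\ge|\nu|$, and we may assume $|\mu|>0$. Add mass $|\mu|-|\nu|$ at budget 0 to $\nu$, and divide both measures by $|\mu|$. Let $U$ and $U'$ be the weights of budgets drawn from the two distributions. The conditional law of $U'$ given $U$ defines the lottery, and budgets outside the support of $\mu$ are sent to 0.

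The last claim follows from Lemma 3.2. □

For example, Jensen's inequality shows that the uniform population has the highest curve among those of a given size and total weight. It is therefore best among them for every task.

## 4. Secret Recovery

To prove a converse we need tasks whose value can be bounded against all mechanisms. We build them from Shamir's secret sharing [16]. The upper bounds rest on the following form of the packing argument [10].

**Lemma 4.1.** *Let $y_1,\dots,y_J$ each be uniform on $\{1,\dots,k\}$. Suppose that deleting records of total budget at most $R$ from a random data set $D$ leaves a data set $D'$ independent of each $y_j$. Then a private mechanism run on $D$ outputs a pair of the form $(j,y_j)$ with probability at most $e^R/k$.*

*Proof.* On $D'$ the probability is at most $\sum_j\Pr[M(D')\text{ names }j]/k\le1/k$. Conditional on $D$, $D'$ and the secrets, restoring the deleted records multiplies it by at most $e^R$. □

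Fix a prime $p>k$. A *secret of range $k$ and threshold $t$* is the value $f(0)\in\{1,\dots,k\}$ of a polynomial $f$ over $\mathbb F_p$ of degree at most $t$. A *share* is a pair $(z,f(z))$ with $z$ uniform and nonzero. Any $t+1$ shares with distinct $z$ determine the secret. Under the uniform prior on such polynomials, any $t$ shares are independent of it.

**Definition 4.2.** *In the task $S(s,t,k,\eta)$, the parameter consists of $s$ polynomials, each with range $k$ and threshold $t$. With probability $1-\eta$ a payload is blank. Otherwise it consists of a uniform index $i\le s$ and a share of the $i$th secret, and we call the record a* holder *of $i$. An output scores 1 if it equals any of the secrets, and 0 otherwise.*

Let $R_i$ be the total budget of the holders of $i$, leaving out the $t$ largest budgets. Then

$$R_i=\max_{\sigma\ge0}\Big(\sum_{\text{holders of }i}\min(\varepsilon,\sigma)-t\sigma\Big).\tag{2}$$

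Indeed, the $t$ largest budgets contribute at most $t\sigma$ to the sum. Equality holds when $\sigma$ is the next largest budget, or 0 if there is none. Put $Z=\sum_i(e^{R_i}-1)$.

**Lemma 4.3.** *For $T=S(s,t,k,\eta)$ and every population $\mu$,*

$$\mathbb E\,\frac{Z+1}{Z+k}-\xi\;\le\;V_T(\mu)\;\le\;\mathbb E\min\Big(1,\frac{Z+s}{k}\Big),$$

*where $\xi$ is the probability that two shares have the same $z$.*

*Proof.* For the upper bound, use the uniform prior and condition on the budgets and on who holds which index. Deleting all but the $t$ richest holders of $i$ hides the $i$th secret. By Lemma 4.1 the output equals that secret with probability at most $e^{R_i}/k$. Sum over $i$.

For the lower bound, call $t+1$ records a *witness* for $y$ if they hold the same index, have distinct $z$, and interpolate to the value $y$ at 0. Let $c_y(D)$ be the least total budget of a set of records that meets every witness for $y$. Output $y\in\{1,\dots,k\}$ with probability proportional to $e^{c_y(D)}$, as in the exponential mechanism [13].

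Adding a record of budget $\varepsilon$ raises each $c_y$ by an amount in $[0,\varepsilon]$. The numerator and the normalising sum therefore both grow by factors in $[1,e^\varepsilon]$, so the mechanism is private.

On data from the task with all $z$ distinct, $c_y$ is the sum of $R_i$ over the indices whose secret is $y$. Hence $Z':=\sum_y(e^{c_y}-1)\ge Z$. If there are $d\ge1$ distinct secrets, the success probability is $(Z'+d)/(Z'+k)\ge(Z+1)/(Z+k)$. □

The law of $Z$ does not depend on $p$, and $\xi\to0$ as $p\to\infty$. We always choose $p$ last, so large that $\xi$ is below the slack in the argument, and omit it from now on. The proof applies equally to a fixed list of budgets. Spending a fraction $\alpha$ of each budget gives the lower bound with $\alpha R_i$ in place of $R_i$.

## 5. Curves Decide Which Population Is Better

### 5.1 The Exact Comparison

A replacement principle should remain valid when other people are in the database too. Under this requirement the characterisation is exact.

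**Theorem 5.1 (Main theorem).** *For populations $\mu$ and $\nu$, the following are equivalent.*

*(i) $\Phi_\mu(\tau)\ge\Phi_\nu(\tau)$ for every $\tau>0$.*

*(ii) Some lottery turns $\mu$ into $\nu$.*

*(iii) $V_T(\mu+\kappa)\ge V_T(\nu+\kappa)$ for every task $T$ and every population $\kappa$.*

*Proof.* Proposition 3.4 shows that (i) and (ii) are equivalent. Since curves add, it also shows that (i) implies (iii).

Suppose that $\Phi_\mu(\tau)<\Phi_\nu(\tau)$. For a population $\pi$, define

$$Q(\pi)=\sum_{\varepsilon,\varepsilon'}\pi(\varepsilon)\pi(\varepsilon')\min(w(\varepsilon),w(\varepsilon')).$$

Let $\kappa$ be uniform, with size $K$ and individual weight $\tau$. Then

$$Q(\nu+\kappa)-Q(\mu+\kappa)=2K\big(\Phi_\nu(\tau)-\Phi_\mu(\tau)\big)+Q(\nu)-Q(\mu).$$

Fix $K$ large enough to make this positive.

Consider $T=S(1,1,k,\eta)$ on a population $\pi$. The holders form the population $\eta\pi$. With fewer than two holders, $Z=0$. With exactly two, $Z$ is the smaller of their weights. With $h\ge3$ holders, $Z\le e^{h\varepsilon_{\max}}$, where $\varepsilon_{\max}$ is the largest budget of $\pi$. Summing the Poisson series gives

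$$\mathbb E Z=\tfrac12\eta^2Q(\pi)+O(\eta^3)\qquad(\eta\to0).$$

Fix $\eta$ so that $\mathbb EZ$ is strictly larger under $\nu+\kappa$ than under $\mu+\kappa$. Lemma 4.3 gives

$$kV_T(\mu+\kappa)\le1+\mathbb E_{\mu+\kappa}Z,\qquad kV_T(\nu+\kappa)\ge\mathbb E_{\nu+\kappa}\frac{k(Z+1)}{Z+k}.$$

By monotone convergence the last expression tends to $1+\mathbb E_{\nu+\kappa}Z$ as $k\to\infty$. So (iii) fails for large $k$. □

### 5.2 Large Gaps without a Context

The difference in value found above may be tiny, and it relies on $\kappa$. A substantial gap between the curves removes both qualifications.

**Theorem 5.2.** *For each $\beta\in(0,1)$ there is a constant $C$ with the following property. If populations $\mu,\nu$ satisfy*

$$\Phi_\nu(\tau)\ge C\big(\Phi_\mu(\tau)+1+\tau\big)$$

*for some $\tau>0$, then some task has $V_T(\nu)\ge1-\beta$ and $V_T(\mu)\le\beta$.*

*Proof.* We take $A$ large in terms of $\beta$, and then $C\ge A$ large in terms of both. Put $\eta=A\max(1,\tau)/\Phi_\nu(\tau)\le1$, so that

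$$\eta\Phi_\mu(\tau)\le A\max(1,\tau)/C.$$

Let $U$ be the sum of $\min(w(\varepsilon),\tau)$ over all holders. Under $\nu$, its mean is $A\max(1,\tau)$ and its variance is at most $\tau$ times its mean. By Chebyshev's inequality, $U\ge0.9A\max(1,\tau)$ except with probability $100/A$. We use $S(s,t,k,\eta)$ with $k=s\lceil10/\beta\rceil$.

**Case 1: $\tau\ge1$.** Take $t=0$ and $s=\lceil\tau\rceil$. Then $Z\ge U$, so Lemma 4.3 gives $V_T(\nu)\ge1-O(1/(\beta A))$.

Under $\mu$, a holder of weight above $\tau$ exists with probability at most $A/C$. With such holders left out, (1) gives $\mathbb Ee^{R_i}\le\exp(\eta\Phi_\mu(\tau)/s)\le e$. Hence $V_T(\mu)\le A/C+es/k$.

**Case 2: $\tau<1$.** Take $s=1$, $\sigma=\ln(1+\tau)$ and $t=\lfloor A/(4\sigma)\rfloor$. Convexity of the exponential gives, whenever $\tau=e^\sigma-1$,

$$(\sigma/\tau)\min(w(\varepsilon),\tau)\le\min(\varepsilon,\sigma)\le\min(w(\varepsilon),\tau).\tag{3}$$

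Here $\sigma/\tau\ge\ln2$. So $U\ge0.9A$ implies $R_1\ge U\ln2-A/4\ge A/3$ by (2). Thus $V_T(\nu)\ge1-100/A-ke^{-A/3}$.

Under $\mu$, the number of holders with budget above $\sigma$ has mean at most $A/(C\tau)$. By Markov's inequality it exceeds $t$ with probability at most $4/C$. The total budget of the other holders has mean at most $A/C$, so it exceeds 1 with probability at most $A/C$. Outside these events $R_1\le1$. Hence $V_T(\mu)\le(4+A)/C+e/k$.

In both cases the choice of $A$ and $C$ gives the stated bounds. □

### 5.3 Exchange Rates

For nonzero populations define

$$\rho(\mu,\nu)=\sup_{\tau>0}\Phi_\nu(\tau)/\Phi_\mu(\tau).$$

If $c\ge\rho(\mu,\nu)$, Proposition 3.4 gives $V_T(cN\mu)\ge V_T(N\nu)$ for every $T$ and every $N>0$. This rate is exact when $\mu$ is uniform, and nearly exact when the budgets of $\nu$ are small.

**Theorem 5.3.** *Let $\mu,\nu$ be nonzero populations, let $\bar\varepsilon$ be the largest budget of $\nu$, and let $c>0$. Suppose that either*

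*(a) $c<\rho(\mu,\nu)\,\bar\varepsilon/(e^{\bar\varepsilon}-1)$, or*

*(b) $\mu$ is uniform and $c<\rho(\mu,\nu)$.*

*Then for each $\beta>0$ and all sufficiently large $N$, some task has $V_T(N\nu)\ge1-\beta$ and $V_T(cN\mu)\le\beta$.*

*Proof.* Put $\Psi_\pi(\sigma)=\sum_\varepsilon\pi(\varepsilon)\min(\varepsilon,\sigma)$. We first give two conditions, each of which implies the conclusion.

**Condition 1: $c\Psi_\mu(\sigma)<\Psi_\nu(\sigma)$ for some $\sigma$.** Let $g\ge0$ be the right derivative of the concave function $c\Psi_\mu$ at $\sigma$. Set $r_\pi=\max_{\sigma'\ge0}(\Psi_\pi(\sigma')-g\sigma')$. Then

$$0\le r_{c\mu}=c\Psi_\mu(\sigma)-g\sigma<r_\nu.$$

Choose $r$ strictly between $r_{c\mu}$ and $r_\nu$, and use $S(1,\lfloor gN\rfloor,\lceil e^{rN}\rceil,1)$. On $N\pi$, formula (2) and the law of large numbers give $R_1/N\to r_\pi$ in probability. By Lemma 4.3 the value tends to 1 on $N\nu$ and to 0 on $cN\mu$.

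**Condition 2: $cW_\mu<W_\nu$.** Choose $r$ strictly between these numbers. For a constant $\lambda>0$, use $S(s,0,k,1)$ with $s=\lfloor N/\lambda\rfloor$ and $k=\lceil se^{\lambda r}\rceil$. On $N\pi$ the variables $e^{R_i}$ are i.i.d., with variance bounded as $N\to\infty$. By (1) their mean tends to $e^{\lambda W_\pi}$. Hence, in probability,

$$(Z+s)/k\to e^{\lambda(W_\pi-r)},\qquad s/k\to e^{-\lambda r}.$$

For large $\lambda$, Lemma 4.3 gives the conclusion.

Now assume (a). The supremum defining $\rho$ is attained at a weight of $\nu$. To see this, let $\rho_0$ be the largest ratio at those weights. The function $\rho_0\Phi_\mu-\Phi_\nu$ is nonnegative at those weights and at 0, concave between consecutive such points, and nondecreasing after the last.

Write the maximiser as $\tau=e^\sigma-1$, with $\sigma\le\bar\varepsilon$. Since $\sigma/(e^\sigma-1)$ is decreasing, (3) gives

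$$c\Psi_\mu(\sigma)\le c\Phi_\mu(\tau)<(\sigma/\tau)\Phi_\nu(\tau)\le\Psi_\nu(\sigma).$$

So Condition 1 holds.

Under (b), $\Phi_\mu(\tau)=\min(|\mu|\tau,W_\mu)$, and so $\rho=\max(|\nu|/|\mu|,W_\nu/W_\mu)$. If $c|\mu|<|\nu|$, Condition 1 holds for small $\sigma$. Otherwise Condition 2 holds. □

For ordinary differential privacy this says that tightening $\varepsilon'$ to $\varepsilon<\varepsilon'$ costs exactly a factor $(e^{\varepsilon'}-1)/(e^\varepsilon-1)$ in Poisson sample size, in the worst case over tasks. Redesigning the algorithm cannot improve on subsampling. The rate of 1600 in §1 is an instance.

## 6. Applications

### 6.1 The Value of Personalisation

A common way to handle personal budgets is to sample down to one level and then use ordinary differential privacy [11]. Call a mechanism *one-level* if it consists of a lottery with a single nonzero output budget $\sigma$, followed by any $\sigma$-differentially private mechanism. This includes discarding everyone below a threshold. Let $V^1_T$ be the value over one-level mechanisms, with $\sigma$ chosen freely.

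**Theorem 6.1.**

*(a) Let $\mu$ have size $n$ and budgets at most 1, and let $\beta\in(0,1)$. Then $V^1_T(\sqrt{2n/\beta}\,\mu)\ge V_T(\mu)-\beta$ for every task $T$.*

*(b) For all large $n$ there are a task $T$ and a population $\mu$, of size $n+\sqrt n$ and with budgets at most 1, such that $V_T(\mu)\ge0.9$ and $V_T^1((\sqrt n/400)\mu)\le0.1$.*

*Proof.* (a) Removing a subpopulation of total weight at most $\beta$ lowers a payoff by at most $\mathbb E(1-e^{-R})\le\mathbb ER\le\beta$, where $R$ is its total budget. If $W_\mu\le\beta$, we may therefore ignore the data.

Otherwise remove total weight exactly $\beta$, smallest budgets first, and call the remainder $\nu$. Let $\tau=W_\nu/|\nu|$. All removed weights are at most $\tau$, so $\Phi_\mu(\tau)\ge\beta$. All weights are below 2, so also $\Phi_\mu(\tau)\ge W_\nu\tau/2\ge W_\nu^2/(2n)$. The geometric mean of these bounds gives

$$\sqrt{2n/\beta}\;\Phi_\mu(\tau)\ge W_\nu.$$

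In the enlarged population, keep each record with probability $\min(1,w(\varepsilon)/\tau)$ and give it weight $\tau$. The result is uniform, of size at least $W_\nu/\tau=|\nu|$. Its curve dominates $\Phi_\nu$ by Jensen's inequality, and Proposition 3.4 finishes the proof.

(b) Let $\mu$ have mass $n$ at budget $24/n$ and mass $\sqrt n$ at budget 1. Each payload holds a share of each of two secrets, and the task is to recover both. The first has threshold $\lfloor n/2\rfloor$ and range 20. The second has threshold 0 and range $\lceil e^{\sqrt n/4}\rceil$.

Spend half of each budget on each secret. With probability tending to 1, the exponents in Lemma 4.3 are at least $6-o(1)$ and $(1/2-o(1))\sqrt n$. The payoff is thus at least $e^6/(e^6+19)-o(1)>0.9$.

Suppose a lottery turns $(\sqrt n/400)\mu$ into a uniform population of size $n'$ and individual weight $\tau$. Proposition 3.4 gives

$$n'\tau\le(\sqrt n/400)(48+\tau\sqrt n).$$

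If $n'\le n/4$, then with probability tending to 1 there are too few shares of the first secret. The payoff is at most $1/20+o(1)$. If $n'>n/4$, the inequality gives $n'\tau\le\sqrt n/8$. By (1) and Lemma 4.1, the second secret is then recovered with probability at most $e^{-\sqrt n/8}$. □

### 6.2 The Price of Secret Budgets

So far the designer has known the distribution of budgets. We now ask for one mechanism that knows only their range, and compare it with mechanisms to which every budget is public.

Let $a=(a_1,\dots,a_n)$ be a fixed list of budgets, again with i.i.d. payloads. A mechanism *tailored to $a$* takes $n$ payloads, and replacing the $i$th changes its output probabilities by a factor of at most $e^{a_i}$. It need hide nothing about $a$. Write $a^C$ for the list containing $C$ copies of each entry, all with independent payloads.

**Theorem 6.2.**

*(a) Let $m\ge2$ and $\beta\in(0,1/2)$. There is an integer*

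$$C=O\big(\sqrt{(\log m)/\beta}+\beta^{-1}\log(1/\beta)\big)$$

*with the following property. For every task and every target $v$, a single private mechanism has payoff at least $v-\beta$ on $a^C$, for every list $a$ with entries in $[2^{-m},1]$ that has a tailored mechanism of payoff at least $v$.*

*(b) For every integer $C\ge1$ there are $m=e^{O(C^2)}$, a task, and a family of lists with entries in $[2^{-m},1]$ such that each list has a tailored mechanism of payoff at least $0.9$, but no private mechanism has payoff at least $0.2$ on $a^C$ for every list $a$ in the family.*

For fixed $\beta$ the worst-case factor is therefore $\Theta(\sqrt{\log m})$, where $m=\log_2(1/\varepsilon_{\min})$.

The square root has a simple source. The mechanism can privately locate all the budgets except the smallest ones, which have total about $\log m$. These correspond to a part of $a$ with total budget about $(\log m)/C$. That part can be supplied blindly by the $C$ copies of the poorest useful members of $a$, whose total budget is of order $C$. Supply meets demand when $C^2\approx\log m$. Appendix A contains the proof.

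### 6.3 Limitations

The utility statements assume that payloads are independent of budgets. This can fail for the budgets that remain in ProPer after a selective query. The separating tasks are constructed for the purpose, and natural tasks may show much smaller gaps. Lotteries are cheap to run, but we make no efficiency claim for the mechanism of Theorem 6.2(a).

## 7. Related Work

We discuss work on personal budgets, on sampling, and on the tools used in the proofs.

**Personal Budgets** Definitions close to that of [8] were given by Jorgensen, Yu and Cormode [11] and by Alaggan, Gambs and Kermarrec [1]. Feldman and Zrnic [9] extend individual accounting to Rényi privacy.

The closest utility results concern means. Chaudhuri and Courtade [5] show that large budgets stop helping beyond a saturation point, a truncation resembling the one in our curve. Cyffers and Ziani [6] show that thresholding comes within a squared logarithmic factor of the best affine estimator in mean squared error. Theorem 6.1 shows that, over general tasks, the loss in sample size is polynomial. Dong and Ge [7] study Gaussian mean estimation, including the case where budgets must be protected. Theorem 6.2 bounds the cost of that protection for every finite task.

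**Sampling** Amplification by subsampling goes back to Kasiviswanathan et al. [12]. The one-level lottery in Theorem 6.1(a) is the sampling mechanism of [11], and Lemma 3.2 is a direct extension of its analysis. Balle, Barthe and Gaboardi [2] prove tight bounds on the privacy of subsampled mechanisms. Our converses concern a different question: they bound the payoff of every private mechanism, whether it samples or not. Our tasks with many acceptable secrets are related to the private sampling problem of Raskhodnikova et al. [14].

**Comparison and Separation** Theorem 5.1 is modelled on Blackwell's theorem [4], which equates superiority in all decision problems with the existence of a simulation. The order on curves is the classical increasing concave order [15], applied to $e^\varepsilon-1$. Our contribution is to show that statistical tasks detect every violation of it. Beimel et al. [3] combine tasks so that two differently protected groups are both needed, in a model with a curator and local randomisers. The lower bounds of §6 use the same idea.

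## 8. Conclusion

For pure PDP with Poisson arrivals and payloads independent of budgets, one concave curve decides whether a population can replace another in every task and context. Whenever it can, a lottery performs the replacement. For budgets at most 1, we also found the worst-case costs of giving up personalisation and of keeping budgets secret.

**On Contexts** We have not determined the exact order when the population $\kappa$ is omitted from Theorem 5.1. Theorems 5.2 and 5.3 bound how far it can be from the order on curves.

**On Other Models** Personal $(\varepsilon,\delta)$ guarantees and budgets correlated with payloads remain open. In both cases the natural question is whether record-by-record transformations still account for every possible replacement.

## References

[1] M. Alaggan, S. Gambs, and A.-M. Kermarrec. Heterogeneous differential privacy. *Journal of Privacy and Confidentiality*, 7(2), 2016.

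[2] B. Balle, G. Barthe, and M. Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. In *NeurIPS*, 2018.

[3] A. Beimel, A. Korolova, K. Nissim, O. Sheffet, and U. Stemmer. The power of synergy in differential privacy: Combining a small curator with local randomizers. In *ITC*, 2020.

[4] D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24(2), 1953.

[5] S. Chaudhuri and T. A. Courtade. Mean estimation under heterogeneous privacy: Some privacy can be free. In *ISIT*, 2023.

[6] E. Cyffers and J. Ziani. Limits of personalizing differential privacy budgets. arXiv:2605.13503, 2026.

[7] W. Dong and L. Ge. Tight bounds for Gaussian mean estimation under personalized differential privacy. arXiv:2601.15682, 2026.

[8] H. Ebadi, D. Sands, and G. Schneider. Differential privacy: Now it's getting personal. In *POPL*, 2015.

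[9] V. Feldman and T. Zrnic. Individual privacy accounting via a Rényi filter. In *NeurIPS*, 2021.

[10] M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

[11] Z. Jorgensen, T. Yu, and G. Cormode. Conservative or liberal? Personalized differential privacy. In *ICDE*, 2015.

[12] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM Journal on Computing*, 40(3), 2011.

[13] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

[14] S. Raskhodnikova, S. Sivakumar, A. Smith, and M. Swanberg. Differentially private sampling from distributions. In *NeurIPS*, 2021.

[15] M. Shaked and J. G. Shanthikumar. *Stochastic Orders*. Springer, 2007.

[16] A. Shamir. How to share a secret. *Communications of the ACM*, 22(11), 1979.

[17] A. Smith. Privacy-preserving statistical estimation with optimal convergence rates. In *STOC*, 2011.

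[18] V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36(2), 1965.

## A. Proof of Theorem 6.2

### A.1 The Upper Bound

Ignore records with budgets outside $[2^{-m},1]$. The *class* of a budget is the least power of two that is at least as large. Classes lie in $\Gamma=\{2^{-m},\dots,1/2,1\}$.

For $\sigma\in\Gamma$, let $F(\sigma)$ be the sum of the classes of all records of class at most $\sigma$. Let $F^-(\sigma)$ be the same sum over classes strictly below $\sigma$. Put $F(\infty)=\infty$ and $F^-(\infty)=F(1)$. Define $F_a$ and $F_a^-$ likewise for a list $a$. Set

$$H=16\ln(16/\beta),\qquad z_0=192H+32\ln\frac{8(m+2)}\beta,\qquad z_j=8^jz_0,$$

$$C=\Big\lceil\max\big(24\sqrt{z_0/\beta},\;192H/\beta\big)\Big\rceil.$$

This $C$ has the stated order, and $C\ge4608$.

**Step 1: Locate the budgets.** We use the exponential mechanism for quantiles [13, 17]. For $j=0,1,\dots$, draw $\sigma_j\in\Gamma\cup\{\infty\}$ with probability proportional to $\exp(-2^{-j}\ell_j(\sigma)/16)$, where

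$$\ell_j(\sigma)=\max\big(0,\;z_j-F(\sigma),\;F^-(\sigma)-z_j\big).$$

Stop at the first draw of $\infty$.

The least $\sigma$ with $F(\sigma)\ge z_j$ has loss 0. Hence draw $j$ has loss above $z_j/2$ with probability at most $(m+2)\exp(-4^jz_0/32)$. These probabilities sum to at most $\beta/4$. For large $j$ every finite $\sigma$ has loss above $z_j/2$, so the process stops almost surely.

Call the run *good* if every draw satisfies

$$F(\sigma_j)\ge z_j/2,\qquad F^-(\sigma_j)\le3z_j/2.\tag{4}$$

A run is good with probability at least $1-\beta/4$. In a good run the sequence is nondecreasing, since $\sigma_{j+1}<\sigma_j$ would give $z_{j+1}/2\le3z_j/2$. If the sequence is not nondecreasing, return a fixed output.

**Step 2: Choose a list to imitate.** Call a list $b$ with entries in $[2^{-m},1]$ *eligible* if it has a tailored mechanism of payoff at least $v$, and $F_b^-(\sigma_j)\le3z_j/(2C)$ for every draw $j$. Its *cutoff* is the least $\sigma\in\Gamma\cup\{\infty\}$ with $F_b(\sigma)\ge\beta/4$.

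If no list is eligible, return a fixed output. Otherwise choose an eligible list $b$ whose cutoff $\sigma_*$ is as large as possible, together with its tailored mechanism $M_b$. This choice depends only on the draws.

Call the inputs of $M_b$ *slots*, and let $n_\sigma$ be the number of slots of class $\sigma$. Slots of class below $\sigma_*$ receive a fixed dummy payload. Their total budget is less than $\beta/4$.

**Step 3: Form pools.** Each class $\sigma\in\Gamma$ with $\sigma\ge\sigma_*$ is served by exactly one of the following pools. Here $\sigma_{-1}=0$.

| Pool | Classes of its records | Classes it serves | Nominal supply $S$ |
|---|---|---|---|
| bottom | at most $\sigma_*$ | $\sigma_*\le\sigma<\sigma_0$ | $C\beta/4$ |
| $j$, for each $j$ with $\sigma_j<\sigma_{j+1}$ | in $[\sigma_{j-1},\sigma_j]$ | $\max(\sigma_*,\sigma_j)\le\sigma<\sigma_{j+1}$ | $z_j/4$ |

If $j<j'<j''$ are numbered pools, then $\sigma_j<\sigma_{j'}\le\sigma_{j''-1}$, so pools $j$ and $j''$ are disjoint. A record therefore belongs to at most three pools, counting the bottom one.

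Put $d_\sigma=2n_\sigma+8\ln(8/(\beta\sigma))$. We claim that every pool satisfies

$$\sum_{\sigma\text{ served}}\sigma d_\sigma\le S/24.\tag{5}$$

The logarithmic terms contribute at most $H$. By eligibility, the left side for pool $j$ is at most $24z_j/C+H\le z_j/96$. For the bottom pool it is at most $3z_0/C+H\le C\beta/96$. This proves (5), whether or not the run is good.

**Step 4: Fill the slots.** Each record independently applies to at most one class. A record of class $\gamma$ applies to a class $\sigma$ served by one of its pools with probability $q_\sigma=\gamma d_\sigma/S$, where $S$ belongs to that pool. By (5),

$$\sum_\sigma q_\sigma\sigma\le\gamma/8.$$

Every such $\sigma$ is at least $\gamma$, so the probabilities sum to at most $1/8$.

For each served class, pad the applicants with dummies if there are fewer than $n_\sigma$. Fill the slots by a uniformly random injection into the padded set. Then run $M_b$.

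**Privacy.** Add a record of class $\gamma$. Each loss in Step 1 changes by at most $\gamma$, so that step costs at most $\sum_j2\cdot2^{-j}\gamma/16=\gamma/4$.

Now fix the draws and the other records' applications. If the new record applies to $\sigma$, the two fillings can be coupled to differ in at most one slot, of class $\sigma$. If there was padding, the new record replaces a dummy. If there was none, take the injection into the enlarged set and replace the new record, if used, by a uniformly chosen unused applicant.

The output probabilities thus change by a factor in $[e^{-\sigma},e^\sigma]$. Averaged over the application, the factor is at most

$$1+\sum_\sigma q_\sigma(e^\sigma-1)\le1+2\sum_\sigma q_\sigma\sigma\le e^{\gamma/4}.$$

It is at least $e^{-\gamma/8}$ by Jensen's inequality. The total cost is at most $\gamma/2$, which is within the record's budget.

**Payoff.** Suppose the budgets are $a^C$, where $a$ has a tailored mechanism of payoff at least $v$, and suppose the run is good. Since $F=CF_a$, (4) shows that $a$ is eligible. So $\sigma_*$ is at least the cutoff of $a$. If the bottom pool serves any class, its classes therefore sum to at least $C\beta/4$. The classes in pool $j$ sum to at least $z_j/2-3z_j/16\ge z_j/4$, again by (4).

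Each served class $\sigma$ thus has at least $d_\sigma$ applicants in expectation. By a Chernoff bound, it has fewer than $n_\sigma$ with probability at most $e^{-d_\sigma/8}\le\beta\sigma/8$. These probabilities sum to at most $\beta/4$.

When there is no shortage, the served slots contain independent samples from $P_\theta$, because no choice has depended on a payload. The dummies below the cutoff lower the payoff of $M_b$ by at most $1-e^{-\beta/4}\le\beta/4$. The overall payoff is at least $v-3\beta/4$. □

### A.2 The Lower Bound

Put $J=\lceil11e^{704C^2}\rceil$. For $1\le j\le J$, let

$$n_j=640C(4C)^{J+j},\qquad h_j=640C(4C)^{J-j}.$$

The list $a_j$ has $n_j$ *light* entries equal to $64/n_j$, and $h_j$ *heavy* entries equal to $640C/h_j$. All entries lie in $[2^{-m},1]$ for

$$m=\lceil\log_2(10C)+2J\log_2(4C)\rceil=e^{O(C^2)}.$$

The task has $2J$ secrets. Secret $A_j$ has threshold $n_j/2$ and range 20. Secret $B_j$ has threshold $h_j/2$ and range $\lceil20e^{64C}\rceil$. Every payload contains a share of every secret. An output scores 1 if it is $(j,A_j,B_j)$ for some $j$, and 0 otherwise.

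**Tailored mechanisms.** On $a_j$, run the mechanism of Lemma 4.3 for $A_j$ and for $B_j$, each with a quarter of every budget. Adding or removing a record costs half its budget, so replacing a payload costs at most the whole budget.

At least half the light entries count towards $A_j$, and at least half the heavy entries towards $B_j$. The two exponents are therefore at least $8$ and $80C$. The failure probability is at most $19e^{-8}+21e^{-16C}<0.1$.

**A single mechanism.** Suppose a private mechanism $M$ has payoff at least 0.2 on every $a_i^C$. Fix $i$ and use the uniform prior.

For $j>i$, the number of records is at most $2Cn_i\le n_j/2$. The data set is therefore independent of $A_j$. By Lemma 4.1, $M$ succeeds with an index above $i$ with probability at most $1/20$.

For $j<i$, there are $Ch_i\le h_j/2$ heavy records. Deleting the light records, whose total budget is $64C$, leaves a data set independent of $B_j$. By Lemma 4.1, $M$ succeeds with an index below $i$ with probability at most $1/20$.

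Hence $M$ names the index $i$ with probability at least 0.1 on $a_i^C$. That list has total budget $C(64+640C)\le704C^2$. On the empty data set, $M$ must therefore name each $i$ with probability at least $0.1e^{-704C^2}$. These $J$ probabilities sum to more than 1, a contradiction. □
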